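\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Stochastic Algorithm for AUC Maximization\\ with a Near-Optimal Number of Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) is commonly maximized through a pairwise square loss and a strongly convex regularizer, which is accessed by its proximal map. For $n$ examples in dimension $d$ and condition number $\kappa$, the algorithm VRSPAM of Dan and Sahoo halves the expected squared distance to the solution with $\cO(\kappa^2)$ proximal steps and $\cO(d(n+\kappa^2))$ arithmetic operations. Accelerated variance reduction lowers these to $\cO(\sqrt\kappa)$ and $\cO(d(n+\sqrt{n\kappa}))$, up to logarithms. In this paper, we show that $\tO(T)$ proximal steps suffice for every regularizer, where $T=\min\{\kappa^{1/3},n,d\}$, and that every randomized algorithm needs a constant multiple of $T$. Our algorithm uses $\tO(d(n+\sqrt{\min\{n,d\}\kappa})+T^4)$ arithmetic operations. Moreover, the $k$ largest eigenvalues of the Hessian can be removed from $\kappa$ in both bounds, at the price of adding $k$ to $T$.
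\end{abstract}

\section{Introduction}
When one class is rare, a classifier can be accurate without ever detecting it. For this reason imbalanced problems are usually evaluated by the AUC, the probability that a positive example is scored above a negative one \citep{hanley}. Since the AUC is discontinuous, one minimizes a convex pairwise surrogate, most often the square loss, together with a regularizer or a constraint; see the survey of \citet{yang}.

A sum over pairs is inconvenient for stochastic methods. \citet{ying} rewrote the square loss as a saddle point problem over single examples. \citet{natole18} and \citet{lei} gave stochastic proximal algorithms with sub-linear rates, and \citet{natole19} gave a linearly convergent primal-dual method. \citet{dan} combined the update of \citet{natole18} with Prox-SVRG \citep{xiao}. Their main theorem states that the resulting algorithm, VRSPAM, converges geometrically in expected squared distance. If the examples have norm at most $M$ and the regularizer is $\beta$-strongly convex, each stage takes $\cO(n+\kappa^2)$ gradients and $\cO(\kappa^2)$ proximal steps, where $\kappa=M^2/\beta$.

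Better bounds follow from general finite-sum methods, because the loss becomes a least squares objective once the classes are centered. The best ones we know for an arbitrary regularizer are those of accelerated mini-batch methods \citep{allenzhu,murata}, which use about $n+\sqrt{n\kappa}$ gradients and $\sqrt\kappa$ proximal steps. The second count is the same as for deterministic accelerated gradient descent. It dominates the running time when the proximal map is expensive, as it is for overlapping group penalties, spectral penalties and polyhedral constraints.

Much more is known when the whole objective is quadratic. There, $\sqrt{n\kappa}$ can be replaced by $\sqrt{d\kappa}$ \citep{agarwal}, and large eigenvalues can be removed by preconditioning \citep{gonen,musco,derezinski}. A bound on the trace of the Hessian also gives about $\kappa^{1/3}$ full gradient steps \citep{axelsson,liu}. With a non-smooth regularizer, however, a preconditioner changes the metric of the proximal map, so every step becomes an optimization problem of its own \citep{becker,mai}. Nesting a $k$-dimensional solver with an accelerated method multiplies the two iteration counts \citep{gladin}.

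In this paper, we make the two counts add, for every strongly convex regularizer, and we keep the savings of variance reduction. Table~\ref{tab} gives the worst case of our result. The number of proximal steps falls from $\kappa^{1/2}$ to $\kappa^{1/3}$, which we prove optimal up to logarithms. If the spectrum decays, the arithmetic cost falls by a polynomial factor too. The price is a term $T^4$, which is absorbed by the accelerated bound whenever $\kappa\le n$ or $\kappa\le(nd^2)^{3/5}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Proximal steps & Arithmetic operations\\
\midrule
VRSPAM \citep{dan} & $\kappa^2$ & $d(n+\kappa^2)$\\
Prox-SVRG \citep{xiao} & $\kappa$ & $d(n+\kappa)$\\
Mini-batch Katyusha \citep{allenzhu} & $\kappa^{1/2}$ & $d(n+\sqrt{n\kappa})$\\
Theorem~\ref{thm:main} & $T=\min\{\kappa^{1/3},n,d\}$ & $d(n+\sqrt{\min\{n,d\}\kappa})+T^4$\\
Lower bound (Theorem~\ref{thm:lower}) & $T$ & \\
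\bottomrule
\end{tabular}
\caption{Cost of halving the expected squared distance to the solution, without logarithmic factors.}
\label{tab}
\end{table}

\section{AUC formulation}
We are given $(x_i,y_i)\in\R^d\times\{-1,1\}$ for $i=1,\dots,n$, and a fraction $p\in(0,1)$ of the labels are positive. With the expectation taken over the training set, let
\[
f(\w)=p(1-p)\,\E\big[(1-\w^T(x-x'))^2\mid y=1,\ y'=-1\big].
\]
We seek the minimizer $\w^*$ of $P=f+\Omega$, under the two assumptions of \citet{dan}:
\begin{itemize}
\item $\Omega$ is $\beta$-strongly convex. We take it closed and proper, and allow the value $+\infty$.
\item $\|x_i\|\le M$ for all $i$. Enlarging $M$ if necessary, $\kappa=M^2/\beta\ge1$.
\end{itemize}
A \emph{proximal step} is one evaluation of $\prox_{\eta\Omega}(v)=\arg\min_\w\{\eta\Omega(\w)+\frac12\|\w-v\|^2\}$, for any $\eta>0$ and $v$. This is our only access to $\Omega$. All other work is counted in real arithmetic operations, so a stochastic gradient costs $\cO(d)$. We write $\|v\|_B^2=v^TBv$, and $\tO$ hides fixed powers of $\log(nd\kappa)$.

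Let $\mu_1,\mu_{-1}$ be the class means, and put $\mu=\mu_1-\mu_{-1}$, $c_1=2(1-p)/n$ and $c_{-1}=2p/n$. Let $X\in\R^{n\times d}$ have rows $\sqrt{c_{y_i}}\,(x_i-\mu_{y_i}+y_i\mu/\sqrt2)$. The second moment of $x-x'$ is the sum of the two class covariances and $\mu\mu^T$. Hence
\[
f(\w)=p(1-p)(1-2\mu^T\w)+\tfrac12\|\w\|_H^2,\qquad H=X^TX,\qquad \tr H\le8p(1-p)M^2\le2M^2.
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $H$. Our algorithm takes an integer $k\ge0$ and a number $\tau\in[1,2\kappa]$ such that
\begin{equation}\label{eq:tail}
\sum_{i>k}\sigma_i\le\beta\tau .
\end{equation}
The choice $k=0$, $\tau=2\kappa$ is always valid. We set
\[
r=\min\{n,d\},\qquad T=\min\{r,\lceil k+\tau^{1/3}\rceil\}.
\]
Dividing $P$ by $\beta$, we assume $\beta=1$ in the algorithm and the proofs. Then $\|H+I\|\le L:=1+2\kappa$, and
\begin{equation}\label{eq:growth}
P(\w)-P(\w^*)\ge\tfrac12\|\w-\w^*\|_{H+I}^2\quad\text{for all }\w.
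\end{equation}

\section{Method}
As in SVRG, we compute a full gradient at a snapshot and use random samples only for the curvature. The samples define a quadratic model that lies above $P$. Its Hessian is a sum of a few pieces. One piece has low rank, and each of the others has small norm if it is expensive to apply.

Fix an integer $\ell\ge1$ and put
\[
J=\lceil\log_2(r/T)\rceil,\quad m=24\ell^2T,\quad \omega^2=12(J+1),\quad \lambda_j=\frac{\tau}{2^jT}\ \ (0\le j<J),\quad\lambda_J=0.
\]
Pad $X$ with zero rows until their number $n'\le2n$ is a power of two. Multiply the rows by independent random signs, and then apply the $n'\times n'$ Hadamard matrix with entries $\pm1$ \citep{ailon}. The resulting rows $b_i$ satisfy $\frac1{n'}\sum_ib_ib_i^T=H$. Draw $2^Jm$ of them independently and uniformly. Let $X_j$ consist of the first $2^jm$ draws divided by $\sqrt{2^jm}$, and let $H_j=X_j^TX_j$. Since the samples are nested, $H_j\preceq2H_{j+1}$.

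For $1\le j\le J$, let $R_j\w$ be an approximate minimizer over $\p$ of
\[
\chi_j(\p;\w)=\|\p\|_{H_j}^2+\lambda_{j-1}\|\w-\p\|^2 .
\]
The map $R_j$ is linear, and it is constructed in the proof of Lemma~\ref{lem:model}. Define
\begin{equation}\label{eq:model}
A_0=\omega X_0,\qquad A_j\w=\omega\big(X_jR_j\w,\ \sqrt{\lambda_{j-1}}\,(\w-R_j\w)\big),\qquad G=\sum_{j=0}^JA_j^TA_j .
\end{equation}
The model at a snapshot $\w_i$ is
\[
Q_i(\w)=f(\w_i)+\ip{\nabla f(\w_i)}{\w-\w_i}+\tfrac12\|\w-\w_i\|_G^2+\Omega(\w).
\]
We minimize $Q_i$ by a cutting-plane method in a primal-dual space. Each cut takes one proximal step. The query points move slowly, so a product with an expensive $A_j$ can be reused in many cuts. Algorithm~\ref{alg} gives the outer loops, with $\Gamma=\omega^2(J+1)\ell$ and $\alpha=1/(6\Gamma)$.

\begin{algorithm}[h]
\caption{Multilevel proximal cutting-plane method for AUC maximization}\label{alg}
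\textsc{Input} Starting point $\tilde\w_0$, parameters $k,\tau,\ell$
\begin{algorithmic}
\For{$s=1,2,\dots$}
\State $\w_0=\prox_{\Omega/L}(\tilde\w_{s-1}-\nabla f(\tilde\w_{s-1})/L)$
\State $\varrho=\|(LI-H)(\tilde\w_{s-1}-\w_0)\|$ and $\epsilon_0=\varrho^2/2$ (if $\varrho=0$, then $\w_0=\w^*$; stop)
\For{$i=0,\dots,i_{\max}-1$, where $i_{\max}=\lceil(2/\alpha)\log(32L^2)\rceil$}
\State Draw a new model \eqref{eq:model} and set $\epsilon_{i+1}=(1-\alpha/2)\epsilon_i$
\State Starting from radius $\sqrt{22\epsilon_i}$, repeat Lemma~\ref{lem:phase} to get $\w_{i+1}$ within $\alpha\sqrt{\epsilon_{i+1}/L}$ of $\arg\min Q_i$
\EndFor
\State $\tilde\w_s=$ projection of $\w_{i_{\max}}$ onto the ball of radius $\varrho$ around $\w_0$
\EndFor
\end{algorithmic}
\end{algorithm}

An unlucky draw may cause a subroutine to fail or to exceed the cost proved below. In that case the stage is stopped and returns $\w_0$.

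Several ingredients come from earlier work. Chains of samples with increasing regularization are used for linear systems by \citet{derezinski}. The cutting-plane potential is a regularized combination of the logarithmic and volumetric barriers \citep{vaidya,lee}, and a similar potential appears in portfolio selection \citep{jezequel}. Cuts built from proximal steps and outdated blocks come from projective splitting \citep{eckstein,combettes,johnstone}. Calling oracles at different rates is the aim of gradient sliding \citep{lan}, and recovering a solution from all past cuts is in the spirit of \citet{nemirovski}. Our contributions are the additive model \eqref{eq:model}, the joint bound on the number of cuts and on the movement of the queries, and their combination.

\section{Convergence Analysis}
We begin with one lemma on the model and one on the cutting-plane method. The first uses two published results.
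\begin{itemize}
\item \emph{Matrix Chernoff bound} \citep[Theorem 1.1]{tropp}. Let $Y_1,\dots,Y_q$ be independent matrices of order at most $r$ with $\E Y_i=I$ and $0\preceq Y_i\preceq aI$. Their average lies between $\frac12I$ and $2I$ with probability at least $1-2re^{-q/(8a)}$.
\item \emph{SVRG} \citep{xiao}. Suppose that an average of $q$ convex $a$-smooth functions is $a'$-strongly convex. Then SVRG with averaged snapshots halves the expected objective gap with $\cO(q+a/a')$ component gradients.
\end{itemize}

\begin{lemma}\label{lem:model}
Fix $v\in\R^d$. The maps $R_j$ can be chosen so that, with probability at least $1-20n^2e^{-\ell/2}$,
\begin{enumerate}
\item[(a)] $H\preceq G$ and $\|v\|_G^2\le\Gamma\|v\|_{H+I}^2$;
\item[(b)] $\|A_0\|^2\le8\omega^2\kappa$, and $\|A_j\|\le\nu_j:=\omega\sqrt{1+\lambda_{j-1}}$ for $j\ge1$.
\end{enumerate}
The construction does not depend on $v$. If $\ell=\tO(1)$, it costs $\tO(d(n+T^2))$, and a product with $A_j$ or $A_j^T$ costs $\tO(2^jTd)$.
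\end{lemma}
\begin{proof}
For a fixed $u$, Hoeffding's inequality gives $(b_i^Tu)^2\le\ell\|u\|_H^2$ with probability at least $1-2e^{-\ell/2}$. We apply this for all $i$, with $u=v$ and with $u$ ranging over an orthonormal eigenbasis of the range of $H$. The failure probability is at most $8n^2e^{-\ell/2}$. We obtain $\|v\|_{H_j}^2\le\ell\|v\|_H^2$ and, working on the range of $H$,
\[
b_i^T(H+\lambda_jI)^{-1}b_i\le\ell\sum_{l:\,\sigma_l>0}\frac{\sigma_l}{\sigma_l+\lambda_j}\le2^{j+1}\ell T.
\]
Indeed, for $j<J$ we have $k\le T$ and the sum is at most $k+\tau/\lambda_j$. For $j=J$ it is at most $r\le2^JT$.

Apply the Chernoff bound to $(H+\lambda_jI)^{-1/2}(bb^T+\lambda_jI)(H+\lambda_jI)^{-1/2}$, where $b$ is a sampled row, with $a=3\cdot2^j\ell T$. This gives
\begin{equation}\label{eq:spec}
\tfrac12(H+\lambda_jI)\preceq H_j+\lambda_jI\preceq2(H+\lambda_jI)\qquad(0\le j\le J).
\end{equation}
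Split the sample into $2^J$ consecutive blocks of $m$ rows, with second moments $H^{(1)},\dots,H^{(2^J)}$. In the same way, each $H^{(l)}$ satisfies the bounds that \eqref{eq:spec} gives for $H_0$. There are at most $4r$ events, with total failure probability at most $8r^2e^{-\ell}$.

We now construct $R_j$ for $j\ge1$. Let $B=H_0+\lambda_0I$. The function $\frac12\chi_j(\cdot\,;\w)$ is an average of $2^j$ convex quadratics with Hessians $H^{(l)}+\lambda_{j-1}I\preceq4B$. Its own Hessian is at least $\frac12(H+\lambda_{j-1}I)\succeq2^{-j-1}B$. SVRG in the variable $B^{1/2}\p$ therefore halves the expected gap in $\cO(2^j)$ steps. Each step applies one $H^{(l)}$ and $B^{-1}$. By the Woodbury formula this costs $\cO(md+m^2)$, after $\cO(m^2d+m^3)$ preprocessing.

Start from $\p=0$, where the gap in $\chi_j$ is at most $2\kappa\|\w\|^2$, and run $\lceil\log_2(2\kappa de^\ell)\rceil$ halvings. Draw the random indices once and use them for every $\w$. The output $R_j\w$ is then linear in $\w$, and the final gap is a positive semidefinite quadratic form in $\w$ with expected trace at most $e^{-\ell}$. By Markov's inequality, outside an event of probability $Je^{-\ell}$, for all $j\ge1$ and all $\w$,
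\[
\omega^{-2}\|A_j\w\|^2=\chi_j(R_j\w;\w)\le\min\{\|\w\|_{H_j}^2,\ \lambda_{j-1}\|\w\|^2\}+\|\w\|^2 .
\]
Here we compared with $\p=\w$ and with $\p=0$. Together with \eqref{eq:spec} for $j=0$, this proves (b) and the second part of (a). The run is a product of $\tO(2^j)$ linear maps on a constant number of vectors. Each factor has a transpose of the same cost, so $R_j^T$ is as cheap as $R_j$. Since $m=\tO(T)$, $T\le d$, and the Hadamard transform costs $\cO(nd\log n)$, the stated costs follow.

It remains to show $H\preceq G$. Put $\p_0=\w$, $\p_j=R_j\w$ and $e_j=\omega^{-2}\|A_j\w\|^2$. By \eqref{eq:spec}, $\|\p_J\|_H^2\le2e_J$, and for $j<J$,
\begin{align*}
\|\p_j-\p_{j+1}\|_H^2&\le2\|\p_j-\p_{j+1}\|_{H_j+\lambda_jI}^2\\
&\le4\big(\|\p_j\|_{H_j}^2+\lambda_j\|\w-\p_j\|^2\big)+4\big(\|\p_{j+1}\|_{H_j}^2+\lambda_j\|\w-\p_{j+1}\|^2\big)\le4e_j+8e_{j+1}.
\end{align*}
The last step uses $H_j\preceq2H_{j+1}$ and the fact that $\lambda_j$ decreases. Since $\w=\p_J+\sum_{j<J}(\p_j-\p_{j+1})$, Cauchy--Schwarz gives $\|\w\|_H^2\le12(J+1)\sum_je_j=\|\w\|_G^2$.
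\end{proof}

The next lemma concerns a Euclidean space $\cZ=\mathcal V\oplus\R^m$. For $\Lambda\ge1$ and $g=(g',g'')\in\cZ$, write $\|g\|_*^2=\|g'\|^2+\Lambda^{-2}\|g''\|^2$. The number of cuts will not depend on $\dim\mathcal V$, and it will depend on $\Lambda$ only through a logarithm.

\begin{lemma}\label{lem:cut}
Let $K\ge\max\{m,2\}$. There are $N=\cO(K\log(K\Lambda))$ and a deterministic rule with the following properties. It starts at $z_0=0$, receives an arbitrary $g_t\ne0$ after announcing $z_t$, and then chooses $z_{t+1}\in\operatorname{span}(g_0,\dots,g_t)$ at cost $\cO(N\dim\cZ+N^3)$.
\begin{enumerate}
\item[(a)] No $\bar z$ with $\|\bar z\|\le2$ satisfies $\ip{g_t}{z_t-\bar z}\ge64\|g_t\|_*/\sqrt K$ for all $t<N$.
\item[(b)] For $t'<t\le N$, we have $\|z_t-z_{t'}\|^2=\cO((t-t')K^{-1}\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta_i(z)=1+\ip{a_i}{z_i-z}$, where $a_i$ is a positive multiple of $g_i$. On the set where $\theta_i>0$ for all $i<t$, define
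\[
B_t(z)=\frac K2\|z\|^2-\sum_{i<t}\log\theta_i(z),\quad W_t(z)=\nabla^2B_t(z)=KI+\sum_{i<t}\frac{a_ia_i^T}{\theta_i(z)^2},\quad \Phi_t=B_t+32\log\det\frac{W_t}K .
\]
The rule chooses $z_t$, and then the scale of $a_t$, so that
\begin{equation}\label{eq:center}
\|\nabla\Phi_t(z_t)\|_{W_t(z_t)^{-1}}\le\tfrac1{16},\qquad\|a_t\|_{W_t(z_t)^{-1}}=\tfrac1{16}.
\end{equation}
The point $z_0=0$ qualifies. Write $\phi_t=\Phi_t(z_t)$, so that $\phi_0=0$.

\emph{Each cut raises the potential.} By the Cauchy--Binet formula, $\det W_t$ is a polynomial with nonnegative coefficients in the log-convex functions $\theta_i^{-2}$. Hence $\log\det W_t$ is convex. For $z$ in the domain, put $h_i=\theta_i(z)/\theta_i(z_t)-1$ and
\[
\rho_t(z)^2=\|z-z_t\|_{W_t(z_t)}^2=K\|z-z_t\|^2+\sum_{i<t}h_i^2,\qquad D_t(z)=\frac K2\|z-z_t\|^2+\sum_{i<t}\big(h_i-\log(1+h_i)\big).
\]
Thus $D_t$ is the Bregman divergence of $B_t$ from $z_t$. Using $h-\log(1+h)\ge h^2/(2+2|h|)$ and \eqref{eq:center},
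\begin{equation}\label{eq:breg}
D_t\ge\frac{\rho_t^2}{2(1+\rho_t)},\qquad\Phi_t\ge\phi_t+D_t-\frac{\rho_t}{16},\qquad\theta_t\le1+\frac{\rho_t}{16}.
\end{equation}
The matrix determinant lemma gives
\begin{equation}\label{eq:update}
\Phi_{t+1}(z)=\Phi_t(z)-\log\theta_t(z)+32\log\Big(1+\|a_t\|_{W_t(z)^{-1}}^2/\theta_t(z)^2\Big).
\end{equation}
Write $\rho=\rho_t(z)$. By \eqref{eq:breg}, the first two terms sum to at least $\phi_t+\frac{\rho^2}{2(1+\rho)}-\frac\rho8$. If $\rho\ge\frac12$, this is at least $\phi_t+\frac1{48}$. If $\rho\le\frac12$, it is at least $\phi_t-\frac3{256}$. In that case $W_t(z)\preceq4W_t(z_t)$ and $\theta_t(z)\le\frac{33}{32}$, so the last term is at least $32\log(1+\frac1{1089})\ge\frac{32}{1090}$. Consequently
\begin{equation}\label{eq:gain}
\inf_z\Phi_{t+1}(z)\ge\phi_t+\tfrac1{64},\qquad\Phi_{t+1}(z_t)=\phi_t+32\log(1+\tfrac1{256})\le\phi_t+\tfrac18 .
\end{equation}

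\emph{Finding the next point.} Write $\Phi=\Phi_{t+1}$ and $W=W_{t+1}$. The second derivative of $\log\det W$ in a direction $u$ is at most
\[
\tr(W^{-1}W'')=6\sum_i\frac{\ip{a_i}u^2}{\theta_i^2}\cdot\frac{\|a_i\|_{W^{-1}}^2}{\theta_i^2}\le6\|u\|_W^2 .
\]
So $\nabla^2\Phi\preceq193W$. Starting at $z_t$, repeat the step $z\leftarrow z-2^{-14}W^{-1}\nabla\Phi/\|\nabla\Phi\|_{W^{-1}}$ until the first condition of \eqref{eq:center} holds, and call the result $z_{t+1}$. Each step stays in the domain, and $W$ grows along it by a factor of at most $4$. It therefore lowers $\Phi$ by at least $2^{-18}-386\cdot2^{-28}\ge2^{-19}$. By \eqref{eq:gain} there are $\cO(1)$ steps, and
\begin{equation}\label{eq:incr}
\tfrac1{64}\le\phi_{t+1}-\phi_t\le\tfrac18 .
\end{equation}
All steps lie in the span of the $g_i$. In an orthonormal basis of that span, each costs $\cO(N^3)$. Updating the basis and forming $z_{t+1}$ costs $\cO(N\dim\cZ)$.

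\emph{Proof of (a).} Such a point has $\theta_i(\bar z)\ge1$ and $\|a_i/\theta_i(\bar z)\|_*^2\le K/4096$ for all $i<N$. Hence $B_N(\bar z)\le2K$. By Fischer's inequality, $\det(W_N(\bar z)/K)$ is at most the product of the determinants of its two diagonal blocks. We use $\log\det(I+Y)\le\tr Y$ on $\mathcal V$ and the operator norm on $\R^m$. With \eqref{eq:gain} and \eqref{eq:incr}, this yields
\[
\frac N{64}\le\Phi_N(\bar z)\le2K+\frac N{128}+32m\log(1+N\Lambda^2).
\]
This is false for $N=\lceil CK\log(K\Lambda)\rceil$ with a large absolute constant $C$.

\emph{Proof of (b).} Fix $t$ and let $\bar D=\max_{i<t}D_i(z_t)$. By \eqref{eq:breg}, $\rho_i\le2D_i+1$, and so $\theta_i(z_t)\le2+\bar D$. By \eqref{eq:update} and \eqref{eq:breg},
\[
\phi_t+(t-t')\log(2+\bar D)\ge\Phi_{t'}(z_t)\ge\phi_{t'}+\tfrac78D_{t'}(z_t)-\tfrac1{16}.
\]
With \eqref{eq:incr} this gives $D_{t'}(z_t)\le2(t-t')\log(2+\bar D)$. In particular $\bar D\le2N\log(2+\bar D)$, so $\log(2+\bar D)=\cO(\log N)$. The claim follows from $D_{t'}(z_t)\ge\frac K2\|z_t-z_{t'}\|^2$.
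\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k,\tau$ satisfy \eqref{eq:tail}, and let $r=\min\{n,d\}$ and $T=\min\{r,\lceil k+\tau^{1/3}\rceil\}$. Run Algorithm~\ref{alg} with $\ell=\lceil C\log(nd\kappa)\rceil$, where $C$ is a large absolute constant. For every $\beta$-strongly convex $\Omega$, every $\tilde\w_0$ and every $s$,
\[
\E\|\tilde\w_s-\w^*\|^2\le2^{-s}\|\tilde\w_0-\w^*\|^2 .
\]
Each stage uses $\tO(T)$ proximal steps and $\tO\big(d(n+T^2+\sqrt{r\tau})+T^4\big)$ arithmetic operations.
\end{theorem}

To prove it, we first show that useful cuts can be formed from outdated products with $A_1,\dots,A_J$.

\subsection{Bounding the error of outdated products}
Assume Lemma~\ref{lem:model}(b). After moving the origin to the snapshot, the model has the form $\psi(\w)+\frac12\sum_j\|A_j\w\|^2$. Here $\psi$ is a translate of $\Omega$ plus an affine function. It is $1$-strongly convex, and its proximal map costs one proximal step. Let $\w^\circ$ be the minimizer of the model, and put $\nu=1+\sum_{j\ge1}\nu_j$ and $\Lambda^2=1+8\omega^2\kappa$.

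We work with vectors $z=(\w,u_0,\dots,u_J,v_1,\dots,v_J)$, which form the space $\cZ$. The part $u_0$ is the summand $\R^m$ of Lemma~\ref{lem:cut}. The target $z^\circ$ has parts
\[
\w^\circ,\qquad u_j^\circ=A_j\w^\circ,\qquad v_j^\circ=A_j^Tu_j^\circ/\nu_j .
\]
Let $|z|^2=\|\w\|^2+\sum_{j\ge0}\|u_j\|^2$ and $q(z)=A_0^Tu_0+\sum_{j\ge1}\nu_jv_j$. Optimality of $\w^\circ$ means that $-q(z^\circ)\in\partial\psi(\w^\circ)$.

For $j\ge1$, let $E_jz\in\cZ$ have $\w$-part $\nu_jv_j-A_j^Tu_j$, $u_j$-part $A_j\w-u_j$, and all other parts zero. Then
\[
E_jz^\circ=0,\qquad\|E_j\|\le2\nu_j,\qquad\pi_j(z):=\ip{E_jz}z=\nu_j\ip{v_j}\w-\|u_j\|^2 .
\]
The matrix $A_j$ cancels in $\pi_j$. Hence $C_j=E_j+E_j^T=\nabla^2\pi_j$ can be applied without using $A_j$, and $\|C_j\|\le2\nu_j$.

Given a query $z$ and reference points $\hat z_1,\dots,\hat z_J$, we define a cut $g=h_0+\sum_{j\ge1}h_j$ as follows. Compute
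\[
\w^+=\prox_{\psi/\nu}(\w-q(z)/\nu),\qquad a=\w-\w^+ .
\]
The vector $h_0$ has $\w$-part $\nu a$, $v_j$-parts $\nu_ja$, $u_0$-part $u_0-A_0\w^+$, and all other parts zero. For $j\ge1$,
\[
h_j=\hat h_j-C_j(z-\hat z_j),\qquad\hat h_j=(\nu_j^{-1}E_j^T-I)E_j\hat z_j .
\]
Products with $A_j$ and $A_j^T$ are needed only when $\hat z_j$ changes.

\begin{lemma}\label{lem:lazy}
For every query and all reference points,
\[
\ip g{z-z^\circ}\ge\frac14|z-z^\circ|^2+\frac{\|g\|_*^2}{144\nu}-6\sum_{j\ge1}\nu_j\|z-\hat z_j\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\delta=z-z^\circ$. Since $\nu a-q(z)\in\partial\psi(\w^+)$, strong convexity gives
\[
\ip{\nu a-q(\delta)}{\w^+-\w^\circ}\ge\|\w^+-\w^\circ\|^2 .
\]
In the term containing $A_0$, substitute $-A_0(\w^+-\w^\circ)=(u_0-A_0\w^+)-(u_0-u_0^\circ)$. In the other terms on the left, substitute $\w^+-\w^\circ=(\w-\w^\circ)-a$. The result is
\begin{equation}\label{eq:h0}
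\ip{h_0}\delta\ge\nu\|a\|^2+\|\w^+-\w^\circ\|^2+\sum_{j\ge0}\|u_j-u_j^\circ\|^2+\sum_{j\ge1}\pi_j(\delta).
\end{equation}

Fix $j\ge1$, and put $\Delta=z-\hat z_j$ and $e=E_j\hat z_j=E_j(\delta-\Delta)$. By the definitions,
\[
\pi_j(\delta-\Delta)+\ip{\hat h_j}{\delta-\Delta}=\|e\|^2/\nu_j,\qquad\|\hat h_j\|\le3\|e\| .
\]
Also $\pi_j(\delta-\Delta)=\pi_j(\delta)-\ip{C_j\Delta}\delta+\pi_j(\Delta)$ and $\pi_j(\Delta)\le\frac{\nu_j}2\|\Delta\|^2$. Therefore
\begin{equation}\label{eq:hj}
\pi_j(\delta)+\ip{h_j}\delta=\frac{\|e\|^2}{\nu_j}-\pi_j(\Delta)+\ip{\hat h_j}\Delta\ge\frac{\|e\|^2}{2\nu_j}-5\nu_j\|\Delta\|^2\ge\frac{\|h_j\|^2}{36\nu_j}-6\nu_j\|\Delta\|^2,
\end{equation}
where the last step uses $\|h_j\|^2\le18\|e\|^2+8\nu_j^2\|\Delta\|^2$.

Combining \eqref{eq:h0} and \eqref{eq:hj} gives $\ip g\delta\ge S-6\sum_j\nu_j\|z-\hat z_j\|^2$, where
\[
S=\nu\|a\|^2+\|\w^+-\w^\circ\|^2+\sum_{j\ge0}\|u_j-u_j^\circ\|^2+\sum_{j\ge1}\frac{\|h_j\|^2}{36\nu_j}.
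\]
Since $\nu\ge1$, we have $|\delta|^2\le2S$. The $u_0$-part of $g$ is $(u_0-u_0^\circ)-A_0(\w^+-\w^\circ)$. The rest of $g$ has norm at most $\sqrt2\,\nu\|a\|+\sum_j\|h_j\|$. By Cauchy--Schwarz,
\[
\|g\|_*^2\le\|u_0-u_0^\circ\|^2+\|\w^+-\w^\circ\|^2+4\nu^2\|a\|^2+2\nu\sum_{j\ge1}\frac{\|h_j\|^2}{\nu_j}\le72\nu S .
\]
Averaging the two lower bounds on $S$ completes the proof.
\end{proof}

The next lemma feeds these cuts to the rule of Lemma~\ref{lem:cut}.

\begin{lemma}\label{lem:phase}
Let $K=2^{26}\nu+m$, and let $N$ be as in Lemma~\ref{lem:cut}. Given $R>0$ and a point within distance $R$ of $z^\circ$, we can compute a point within distance $R/2$. This takes at most $N$ proximal steps, $\cO(N)$ products with $A_0,A_0^T$, and $\cO(J\nu_j\log^2(K\Lambda))$ products with $A_j,A_j^T$ for each $j\ge1$. The remaining cost is $\cO(N^2\dim\cZ+N^4\log(K\Lambda))$.
\end{lemma}
\begin{proof}
Move the origin of $\cZ$ to the given point, and divide all points and cuts by $R$. The inequality of Lemma~\ref{lem:lazy} is unchanged, and now $\|z^\circ\|\le1$. Put $\varepsilon=1/512$ and run the rule of Lemma~\ref{lem:cut}, starting with $\hat z_j=0$. Before forming $g_t$, reset $\hat z_j$ to $z_t$ for each $j$ with $6\nu_j\|z_t-\hat z_j\|^2>\varepsilon/J$. By Lemma~\ref{lem:cut}(b), block $j$ is reset $\cO(J\nu_j(N/K)\log N)$ times.

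Define the concave functions
\[
F_t(z)=\ip{g_t}{z_t-z}-\frac14|z_t-z|^2-\frac{\|g_t\|_*^2}{144\nu}.
\]
By Lemma~\ref{lem:lazy}, $F_t(z^\circ)\ge-\varepsilon$. If some $g_t$ is zero, then $|z_t-z^\circ|^2\le4\varepsilon$, and we stop with $z'=z_t$. Otherwise we find $z'$ such that
\begin{equation}\label{eq:feas}
\|z'\|\le2,\qquad F_t(z')\ge-2\varepsilon\quad\text{for all }t<N .
\end{equation}
We claim that $|z'-z^\circ|^2\le\frac18$. If not, the midpoint $\bar z$ of $z'$ and $z^\circ$ satisfies
\[
F_t(\bar z)=\tfrac12F_t(z')+\tfrac12F_t(z^\circ)+\tfrac1{16}|z'-z^\circ|^2\ge\tfrac1{256}.
\]
Then, for every $t<N$,
\[
\ip{g_t}{z_t-\bar z}\ge\frac1{256}+\frac{\|g_t\|_*^2}{144\nu}\ge\frac{\|g_t\|_*}{96\sqrt\nu}\ge\frac{64\|g_t\|_*}{\sqrt K},
\]
which contradicts Lemma~\ref{lem:cut}(a). Return to the original coordinates and replace each part $v_j'$ by $A_j^Tu_j'/\nu_j$. Then $\|v_j'-v_j^\circ\|\le\|u_j'-u_j^\circ\|$, so $\|z'-z^\circ\|^2\le2|z'-z^\circ|^2\le R^2/4$.

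It remains to solve \eqref{eq:feas}. Split each $g_t$ into its $(\w,u)$-part and its $v$-part, and let $\mathcal U$ be the span of these $2N$ vectors. It contains all $z_t$ and $g_t$. Orthogonal projection onto $\mathcal U$ increases neither $\|\cdot\|$ nor $|\cdot|$. So the projection of $z^\circ$ has norm at most $1$ and satisfies $F_t\ge-\varepsilon$. Lemma~\ref{lem:cut}(b) bounds $\|z_t\|$ by a polynomial in $K\Lambda$, and $F_t(z^\circ)\ge-\varepsilon$ then does the same for $\|g_t\|$. Hence the solutions of \eqref{eq:feas} in $\mathcal U$ contain a ball of radius $(K\Lambda)^{-\cO(1)}$. The ellipsoid method finds one in $\cO(N^2\log(K\Lambda))$ iterations. Each costs $\cO(N^2)$ in an orthonormal basis that respects the splitting.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Condition on $\tilde\w_{s-1}$ and write $D=\|\tilde\w_{s-1}-\w^*\|$. The proximal gradient map is nonexpansive and fixes $\w^*$, so $\varrho\le2LD$. The vector $(LI-H)(\tilde\w_{s-1}-\w_0)$ is a subgradient of $P$ at $\w_0$. Strong convexity therefore gives $\|\w_0-\w^*\|\le\varrho$ and $P(\w_0)-P(\w^*)\le\epsilon_0$.

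Let $\hat\w_0=\w_0$, and let $\hat\w_{i+1}$ be the exact minimizer of $Q_i$. We show by induction that, as long as no draw fails,
\begin{equation}\label{eq:inv}
P(\hat\w_i)-P(\w^*)\le\epsilon_i,\qquad\|\w_i-\hat\w_i\|_{H+I}^2\le\alpha^2\epsilon_i .
\end{equation}
Put $\bar\w=(1-\alpha)\hat\w_i+\alpha\w^*$ and $v=\bar\w-\w_i$. The vector $v$ is determined before the model is drawn, so Lemma~\ref{lem:model} applies to it. By \eqref{eq:growth} and \eqref{eq:inv}, $\|v\|_{H+I}^2\le6\alpha^2\epsilon_i$. Since $Q_i(\w)=P(\w)+\frac12\|\w-\w_i\|_{G-H}^2$ and $G\succeq H$,
\begin{equation}\label{eq:descent}
P(\hat\w_{i+1})\le Q_i(\hat\w_{i+1})\le Q_i(\bar\w)\le P(\w^*)+(1-\alpha+3\Gamma\alpha^2)\epsilon_i=P(\w^*)+\epsilon_{i+1}.
\end{equation}
This is the first part of \eqref{eq:inv} for $i+1$.

For the second part, let $\w^\circ=\hat\w_{i+1}-\w_i$. By \eqref{eq:growth}, $\|\w^\circ\|_{H+I}\le(2\sqrt2+\alpha)\sqrt{\epsilon_i}\le3\sqrt{\epsilon_i}$. By \eqref{eq:descent}, $\|\w^\circ\|_{G-H}^2\le2\epsilon_i$. Thus $\|z^\circ\|^2\le2\|\w^\circ\|_{G+I}^2\le22\epsilon_i$, and the starting radius in Algorithm~\ref{alg} is valid for the point $z=0$. After $\cO(\log(L/\alpha))$ applications of Lemma~\ref{lem:phase}, we add the $\w$-part of the result to $\w_i$. This gives $\w_{i+1}$ with $L\|\w_{i+1}-\hat\w_{i+1}\|^2\le\alpha^2\epsilon_{i+1}$ and completes the induction.

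If no draw fails, then \eqref{eq:growth}, \eqref{eq:inv} and the choice of $i_{\max}$ give
\[
\|\w_{i_{\max}}-\w^*\|^2\le4\epsilon_{i_{\max}}\le\frac{4\cdot2L^2D^2}{32L^2}=\frac{D^2}4 .
\]
The final projection does not increase this distance, because the ball contains $\w^*$. Whatever happens, $\|\tilde\w_s-\w^*\|^2\le4\varrho^2\le16L^2D^2$. The probability of a failure is at most $20n^2i_{\max}e^{-\ell/2}$. Since $i_{\max}=\cO((J+1)^2\ell\log L)$, this is at most $1/(64L^2)$ when $C$ is large. Hence the conditional expectation of $\|\tilde\w_s-\w^*\|^2$ is at most $D^2/2$, which proves the rate.

Finally we count operations. A stage draws $\tO(1)$ models and uses Lemma~\ref{lem:phase} $\tO(1)$ times. If $J\ge1$, then $\lambda_0=\tau/T\le T^2$, and if $J=0$, then $\nu=1$. In both cases $\nu$, $K$ and $N$ are $\tO(T)$, which bounds the number of proximal steps. Since $2^JT\le2r$, we have $\dim\cZ=\tO(d)$. The products with $A_1,\dots,A_J$ and their transposes cost
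\[
\tO\Big(d\sum_{j=1}^J2^jT\big(1+\sqrt{\tau/(2^jT)}\big)\Big)=\tO\big(d(r+\sqrt{r\tau})\big).
\]
Full gradients, the construction of the models and the remaining work in Lemma~\ref{lem:phase} cost $\tO(d(n+T^2)+T^4)$. \qed

\subsection{Complexity analysis}
A relative expected squared error of $\epsilon$ is reached in $\lceil\log_2(1/\epsilon)\rceil$ stages. For $k=0$ and $\tau=2\kappa$ we have $T^2=\cO(\sqrt{r\kappa})$, which gives the entry in Table~\ref{tab}. In this case $T^4=\cO(\min\{d\kappa,\kappa^{4/3}\})$. So the arithmetic cost of a stage is always $\tO(d(n+\kappa))$. It is within logarithmic factors of the accelerated bound $d(n+\sqrt{n\kappa})$, or below it, when $\kappa\le n$ or $\kappa\le(nd^2)^{3/5}$. Outside this range, the saving in proximal steps may cost extra arithmetic. For imbalanced classes, $\kappa$ can be replaced by $1+p(1-p)\kappa$ outside the logarithms.

A decaying spectrum improves both counts. Suppose that $\sigma_i$ is of order $M^2i^{-4}$ and that $n=d=\kappa^{1/3}$. Take $k$ of order $\kappa^{1/6}$ and $\tau$ of order $\kappa^{1/2}$. A stage then uses $\tO(\kappa^{1/6})$ proximal steps and $\tO(d\kappa^{5/12})$ operations, while the accelerated bounds are $\kappa^{1/2}$ and $d\kappa^{2/3}$. This is less than the cost of $\sqrt{\sigma_1/\beta}$ vector additions, so there is a gain even for the elastic net, whose proximal map is cheap. For the ridge penalty the problem is a linear system, and we claim no improvement over \citet{derezinski}.

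We now show that the number of proximal steps cannot be reduced further, apart from logarithms. The argument adapts the use of rotation invariance in lower bounds for matrix-vector queries \citep{sun,braverman}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $\min\{n,d,\kappa^{1/3}\}\ge1/c$, there is a training set of $n$ examples in $\R^d$, of norm at most $M=\sqrt{\beta\kappa}$, for which the following holds. Suppose that a randomized algorithm knows the data, accesses $\Omega$ through at most $t$ proximal steps, and returns $\w$ with $\E\|\w-\w^*\|^2\le\frac12\|\w^*\|^2$ for every $\beta$-strongly convex $\Omega$. Then $t\ge c\min\{n,d,\kappa^{1/3}\}$.
\end{theorem}
\begin{proof}
Take $\beta=1$ and $q=\lfloor\min\{n/4,d/2,\kappa^{1/3}/13\}\rfloor\ge8$. We use only the first $2q$ coordinates. For each $i\le q$, include $\lfloor n/(4q)\rfloor$ copies of each of the four examples $(\pm Me_i,\pm1)$. Let the remaining examples be zero. Both class means vanish, and $H=\sigma\Pi$, where $\Pi$ projects onto the first $q$ coordinates and $\sigma\ge\kappa/(2q)\ge1000q^2$.

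Let $b$ be a standard Gaussian vector in $\R^{2q}$, which we reveal to the algorithm. Let $\cS\subset\R^{2q}$ be an independent, uniformly random subspace. Its dimension is $q+2$ in case A and $q-2$ in case B. Set $\Omega(\w)=\frac12\|\w-b\|^2$ on $\cS$ and $+\infty$ elsewhere. A proximal step is then one orthogonal projection onto $\cS$. If $U$ is an orthonormal basis of $\cS$, then
\[
\w^*=U(I+\sigma U^T\Pi U)^{-1}U^Tb .
\]

\emph{The output separates the cases.} In case A, the kernel of $U^T\Pi U$ has dimension at least $2$, so $\Pr(\|\w^*\|\ge1)\ge\Pr(\chi_2^2\ge1)=e^{-1/2}$. For each instance, Markov's inequality gives $\|\w-\w^*\|\le0.9\|\w^*\|$ with probability at least $31/81$. Hence $\Pr(\|\w\|\ge0.1)\ge0.23$.

In case B, write $\cS$ as the range of a $2q\times(q-2)$ Gaussian matrix with upper and lower halves $Y_1,Y_2$. The mean of the inverse Wishart matrix $(Y_1^TY_1)^{-1}$ is $I/(q-(q-2)-1)=I$. Using $(1+x)^{-2}\le1/(4x)$,
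\[
\E\|\w^*\|^2\le\frac{\E\tr(U^T\Pi U)^{-1}}{4\sigma}=\frac{\E\tr\big(I+(Y_1^TY_1)^{-1}Y_2^TY_2\big)}{4\sigma}=\frac{(q-2)(q+1)}{4\sigma}\le\frac1{4000}.
\]
Thus $\E\|\w\|^2\le3\E\|\w^*\|^2\le10^{-3}$, and $\Pr(\|\w\|\ge0.1)\le0.1$. The two transcript distributions therefore have total variation distance at least $1/8$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/32$.

\emph{Each query reveals little.} Assume $t\le q/2$, since otherwise we are done. The projection is known on the span of the earlier queries and answers. We may therefore take each query to be a unit vector $x$ orthogonal to that span. Almost surely, a query reveals one new direction of $\cS$ and one of $\cS^\perp$. After $i$ queries put $a=(q-i)/2$. By rotation invariance, the unexplored part of $\cS$ is conditionally a uniform subspace of dimension $2a\pm2$ in a space of dimension $4a$.

The squared length $\zeta$ of the next answer is thus $\mathrm{Beta}(a+1,a-1)$ in case A and $\mathrm{Beta}(a-1,a+1)$ in case B. Given $\zeta$, the answer is $\zeta x+\sqrt{\zeta(1-\zeta)}\,u$ in both cases, where $u$ is a uniform unit vector of the unexplored space orthogonal to $x$. The divergence contributed by this query is
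\[
2\,\E_{\mathrm A}\log\frac\zeta{1-\zeta}=\frac2a+\frac2{a-1}\le\frac{32}q .
\]
The chain rule gives $32t/q\ge1/32$, that is, $t\ge q/1024$.
\end{proof}

The Hessian in this proof has rank $q$ and trace at most $M^2$. It satisfies \eqref{eq:tail} if $M^2=\beta\tau$. It also satisfies \eqref{eq:tail} for arbitrarily large $M$ if we choose $q\le k$. Hence, over the data sets that satisfy \eqref{eq:tail}, both terms of $T$ are necessary.

\section{Conclusion}
We have shown that AUC maximization with the square loss and an arbitrary strongly convex regularizer takes $\min\{\kappa^{1/3},n,d\}$ proximal steps per halving of the error, up to logarithmic factors. VRSPAM takes $\kappa^2$ and accelerated methods take $\sqrt\kappa$. The optimal count is compatible with the accelerated variance-reduced cost of processing the data, and large eigenvalues can be removed from both bounds. The upper bound uses only that $f$ is a quadratic with Hessian $X^TX$, so it holds for regularized least squares in general.

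The result is theoretical. We have run no experiments, the constants and logarithmic factors are large, and the Hadamard transform does not preserve sparsity. It would be interesting to reduce the term $T^4$ to $T^3$, for example with the techniques of \citet{lee}. It would then be absorbed by $dT^2$ in every regime.

\end{document}
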